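\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\erspud{\textbf{ER-SpUD}\xspace}
\newcommand\dctwo{\textbf{ER-SpUD(DCv2)}\xspace}
\newcommand\erk{\textbf{ER-SpUD}$(k)$\xspace}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\LP{\mathrm{LP}}
\newcommand\eps{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Tight lower bounds for the ER-SpUD dictionary learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In square, noiseless \emph{dictionary learning} one is given $Y=AX$, where $A\in\R^{n\times n}$ is invertible and $X\in\R^{n\times p}$ is random with about $s$ subgaussian non-zeroes per column. The task is to find both factors. B{\l}asiok and Nelson showed that the all-pairs version of \erspud, which solves one linear program for each pair of samples, succeeds with probability $1-\delta$ when $p\gtrsim n\log(n/\delta)$ and $1\lesssim s\lesssim\sqrt n$. This sample bound was known to be optimal only for constant $s$.

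We determine how far it can be improved. For every $1\le s\le\sqrt n$ we construct a subgaussian law for which the algorithm needs $\Omega(n\log(n/\delta))$ samples, for all $e^{-n^{1/3}}\le\delta\le 1/2$. For the usual laws the answer is quite different. If $s=n^\beta$ with $0<\beta<1/2$, then the sample complexity of the algorithm is $n+\Theta(s^2\log n)$ for every fixed bounded law, and $n+\Theta(s^2)$ for gaussians.

The lower bound extends to all linear programs of this type whose constraint combines $k$ samples, however the samples and their weights are chosen. For $s=n^\beta$ and $k=n^\gamma$ with $0<\gamma<\beta<1$, the number of samples needed beyond $n$ is $\Theta(s^2\log n/k)$ for bounded laws and $\Theta(s^2/k)$ for gaussians if $\gamma>2\beta-1$. If $\gamma<2\beta-1$, no polynomial number suffices. The proofs rest on bounds for the kernel of a sparse, almost square random matrix.
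\end{abstract}

\section{Introduction}

Dictionary learning asks for a basis in which a given collection of signals is sparse. In the model of Spielman, Wang and Wright \cite{SWW} the signals are the $p$ columns of
\[
Y=AX,
\]
where $A\in\R^{n\times n}$ is an arbitrary invertible matrix and $X\in\R^{n\times p}$ is sparse and random. An algorithm \emph{succeeds} if it finds $A$ and $X$ up to permuting and scaling the rows of $X$ and the columns of $A$.

A matrix follows the \emph{Bernoulli-subgaussian model} if its entries are independent copies of $\chi g$. Here $\chi\in\{0,1\}$ has mean $\theta=s/n$, and $g$ is symmetric and independent of $\chi$, with
\[
\P(g=0)=0,\qquad \E g^2=1,\qquad \E e^{g^2/\nu^2}\le 3
\]
for a constant $\nu$. The law of $g$ may depend on $n$. Constants $c,C>0$ depend only on $\nu$ and may change from line to line. We write $\mu=\E|g|\ge c$, $L=\log n$ and $q=p-n$, and we take $n$ large.

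The algorithm \erspud of \cite{SWW} looks for the rows of $X$ by choosing vectors $f\in\R^p$, minimizing $\|w^TY\|_1$ subject to $(Yf)^Tw=1$, and recording $v=w^TY$. Since $X$ and $Y$ have the same row space $\mathcal V$, this is the program
\[
\LP(f):\qquad \min\|v\|_1\quad\text{subject to}\quad v\in\mathcal V,\quad \ip{f,v}=1 .
\]
Figure~\ref{fig:alg} shows the version that tries all sums of $k$ samples. The case $k=2$ is the algorithm \dctwo of B{\l}asiok and Nelson \cite{BN}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
\erk:
\begin{enumerate}
\item For each $K\subseteq[p]$ of size $k$, solve $\LP(\mathbf 1_K)$ if it is feasible.
\item Scan the solutions by increasing support size, keeping each one that is linearly independent of those already kept.
\item If $n$ were kept, make them the rows of $X'$ and solve $Y=A'X'$ for $A'$.
\end{enumerate}
\end{minipage}}
\caption{\erspud with sums of $k$ samples.}\label{fig:alg}
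\end{figure}

\subsection{Prior work}

The original algorithm used $p/2$ disjoint pairs of samples. It was shown in \cite{SWW} to succeed for $p\gtrsim n^2\log^2n$ and $1\lesssim s\lesssim\sqrt n$. Following work of Luh and Vu \cite{LV}, B{\l}asiok and Nelson \cite{BN} and independently Adamczak \cite{Ada} proved that $O(n\log n)$ samples suffice if all pairs are tried. The bound in \cite{BN} is $O(n\log(n/\delta))$ for failure probability $\delta$. That paper also shows that with disjoint pairs, $n^{1.99}$ samples may be too few. Other methods \cite{BKS,SQW,BJS,ZYL} handle denser $X$, with larger polynomial sample bounds.

Two limitations were identified in \cite{SWW}. First, $X$ has a zero row unless $p\gtrsim(n/s)\log n$. This matches the upper bound only for $s=O(1)$, and for $s\gg\log n$ it is weaker than the trivial bound $p\ge n$. Second, \erspud fails once $s\gtrsim\sqrt{n\log n}$. Demanet and Hand \cite{DH} studied the analogous sparsity barrier for one sparse vector planted in a gaussian subspace. For $\log n\ll s\ll\sqrt n$, these results leave the sample complexity of \dctwo anywhere between $n$ and $n\log n$.

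\paragraph{Our contribution:} We first show that, as a statement about all subgaussian laws, the theorem of \cite{BN} is tight in both $n$ and $\delta$ at every sparsity.

\begin{theorem}\label{thm:example}
For every $1\le s\le\sqrt n$ there is a law of $g$, with $\nu=1$, with the following property. If $e^{-n^{1/3}}\le\delta\le1/2$ and $p\le cn\log(n/\delta)$, then \dctwo fails with probability greater than $\delta$.
\end{theorem}

Our main result is a lower bound for every law and every sparse constraint. In it, $f$ may be chosen with full knowledge of $X$. From here on, except in the appendix, we assume
\[
L^{100}\le s\le n/L^{10}.
\]

\begin{theorem}\label{thm:lower}
Let $1\le k\le s/L^{10}$, let $1\le M\le L$ satisfy $\theta p\,\P(|g|>M)\to0$, and put
\[
Q=\frac{s^2}{kM^2}.
\]
Suppose that either
\begin{itemize}
\item[(a)] $Q\ge Cn$ and $n\le p\le n^{O(1)}$, or
\item[(b)] $Q\le n/L$ and $n\le p\le n+cQ\log\min\{s,n/Q\}$.
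\end{itemize}
Then with probability $1-o(1)$ there is no $f$ with at most $k$ non-zeroes for which a multiple of the first row of $X$ solves $\LP(f)$.
\end{theorem}

For bounded laws, part (a) shows that the range $s\lesssim\sqrt n$ of \cite{BN} cannot be widened with any constant $k$ and any polynomial $p$. Part (b) is attained by the algorithm of Figure~\ref{fig:alg}.

\begin{theorem}\label{thm:upper}
Let $1\le M\le L$ and $Q=s^2/(kM^2)$. Suppose that either
\begin{itemize}
\item[(a)] $k=2$, $s\le\sqrt n/L$, $s\,\P(|g|>M)\to0$ and $\P(|g|\ge 3M/4)\ge s^{-2/3}$, or
\item[(b)] $L^{20}\le k\le s/L^{10}$ and $\P(|g|\ge M)\ge4k/s$.
\end{itemize}
If $n+CQ\log n\le p\le2n$, then \erk succeeds with probability $1-o(1)$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix a bounded or gaussian law and $0<\beta<1$, and let $s=n^\beta$. Let $p^*$ be the least $p$ at which \erk succeeds with probability at least $1/2$. Then $p^*$ is as follows, with constants depending on the law and the exponents.
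\begin{center}
\upshape
\begin{tabular}{|l|cc|}
\hline
 & bounded & gaussian\\
\hline\hline
$k=2$, \ $\beta<1/2$ & $n+\Theta(s^2\log n)$ & $n+\Theta(s^2)$\\
\hline
$k=\lceil n^\gamma\rceil$, \ $\max\{0,2\beta-1\}<\gamma<\beta$ & $n+\Theta(s^2\log n/k)$ & $n+\Theta(s^2/k)$\\
\hline
$k\le n^\gamma$, \ $\gamma<2\beta-1$ & $n^{\omega(1)}$ or infinite & $n^{\omega(1)}$ or infinite\\
\hline
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Success requires $p\ge n$. For a bounded law, take $M$ to be the essential supremum of $|g|$ in Theorems~\ref{thm:lower} and~\ref{thm:upper}(a), and $M=1$ in Theorem~\ref{thm:upper}(b). For the gaussian law, take $M^2=2\log p$ in Theorem~\ref{thm:lower}(a), $M^2=2\log s$ in Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(a), and $M^2=(\beta-\gamma)L$ in Theorem~\ref{thm:upper}(b).
\end{proof}

\begin{remark}
The lower bounds concern the programs $\LP(f)$, not arbitrary algorithms. For $s=n^{o(1)}$ our two bounds on $p^*-n$ differ by a factor $\log n/\log s$. For polylogarithmic $s$ in our range, they still give $p^*=n+\log^{\Theta(1)}n$ for \dctwo. We have not optimized the powers of $L$ in the hypotheses.
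\end{remark}

\subsection{Approach overview}

The analyses in \cite{SWW,LV,BN,Ada} compare $\|z^TX\|_1$ with its mean, uniformly in $z$. No such comparison holds when $p=(1+o(1))n$, because $z$ can be chosen to cancel $n-1$ coordinates. We work instead with the kernel of $X$.

Roughly speaking, a row solves $\LP(f)$ when some null vector of $X$ is bounded by $1$ off the support of $f$ and has norm about $\sqrt Q$ on that support. Two facts restrict such vectors. The first is that no small set of coordinates carries much of a null vector. We write \emph{w.o.p.} for ``with probability $1-n^{-\omega(1)}$''.

\begin{theorem}\label{thm:iso}
Let $Z\in\R^{m\times N}$ follow the model, with $n/2\le N\le2n$ and $d=N-m\ge s$. Let $P$ be the orthogonal projection onto $\ker Z$, and let $\eps=L^5/\sqrt s$.
\begin{itemize}
\item[(a)] For fixed unit vectors $v,w$, w.o.p.\ $Z$ has rank $m$ and $|v^T(P-\frac dNI)w|\le\eps\frac dN$.
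\item[(b)] W.o.p.\ $\|y_K\|_2^2\le8\frac dN\|y\|_2^2$ for all $y\in\ker Z$ and all sets $K$ with $|K|\le s/L^{10}$.
\end{itemize}
\end{theorem}

So the remaining coordinates have mean square $\Omega(Q/q)$, which forces $q\gtrsim Q$. The second fact supplies the logarithm. Every null vector has noticeable mass on coordinates much larger than its average one.

\begin{theorem}\label{thm:flat}
Let $\eta\to0$ with $\eta\ge s^{-1/10}$, let $n\le p\le(1+\eta^2)n$, and let $t=\frac14\sqrt{\log(1/\eta)}$. With probability $1-o(1)$, every $y\in\ker X$ with $\|y\|_2^2=p$ satisfies $\sum_{|y_j|>t}y_j^2>\eta^2p$.
\end{theorem}

For the upper bound we write down the null vector by hand on a few coordinates and complete it by least squares. Let $Z^+=Z^T(ZZ^T)^{-1}$.

\begin{theorem}\label{thm:ls}
Let $Z\in\R^{m\times(m+d)}$ and $Z'\in\R^{m\times N'}$ be independent and follow the model, with $n/2\le m\le n$ and $s\le d\le\min\{n,s^2L^2\}$. For fixed $w\in\R^{N'}$, with probability at least $1-n^{-6}$, $Z$ has rank $m$ and
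\[
\|Z^+Z'w\|_\infty\le C\Big(\sqrt{L/d}\,\|w\|_2+\frac{L^{12}}s\|w\|_\infty\Big).
\]
\end{theorem}

Finally, we need the following version of condition \textbf{(P0)} of \cite{SWW,BN}, now for $p$ very close to $n$.
\begin{itemize}
\item[\bf(P0)] Each row of $X$ has between $0.9\theta p$ and $1.1\theta p$ non-zeroes. If $z$ has at least two non-zeroes, then $z^TX$ has more than $1.2\theta p$.
\end{itemize}

\subsection{Related techniques}

Least squares certificates are standard in sparse recovery \cite{Fuc}. Theorem~\ref{thm:iso}(a) is an isotropic law in the sense of \cite{BEKYY}, which we prove with a martingale over the rows. For dense matrices, delocalization and gaussian behavior of eigenvectors and null vectors are studied in \cite{RV,NV}. Theorem~\ref{thm:flat} plays the role that the $\ell_1$-quotient property \cite{Woj} plays for gaussian matrices. Its proof is a volume version of the idea, used by Backhausz and Szegedy \cite{BS} for random regular graphs, that entropy forces almost eigenvectors to look gaussian. Theorem~\ref{thm:example}, like the lower bound in \cite{BN}, finds a row that always loses to some other row.

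\section{Necessary and sufficient conditions for recovery}

We begin with linear programming duality. We then derive Theorems~\ref{thm:lower} and~\ref{thm:upper} from the three kernel bounds, which are proved in Section~\ref{sec:kernel}. The tail bounds we use are collected in Section~\ref{sec:background}.

\begin{lemma}\label{lem:dual}
Let $x$ be a row of $X$ with support $S$. Suppose $\ip{f,x}\ne0$, and put $\lambda=\|x\|_1/\ip{f,x}$.
\begin{itemize}
\item[(a)] If $x/\ip{f,x}$ solves $\LP(f)$, then $X(u-\lambda f)=0$ for some $u$ with $\|u\|_\infty\le1$.
\item[(b)] Suppose \textbf{(P0)} holds and $X(u-\lambda f)=0$, where $u_S=\sign(x_S)$ and $|u_j|<1$ for $j\notin S$. Then $x/\ip{f,x}$ is the unique solution of $\LP(f)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Optimality gives $|\lambda\ip{f,v}|\le\|v\|_1$ on $\mathcal V$. By the Hahn--Banach theorem, $\lambda\ip{f,\cdot}$ agrees on $\mathcal V$ with some $\ip{u,\cdot}$ where $\|u\|_\infty\le1$.

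(b) Every feasible $v$ has $|\lambda|=|\ip{u,v}|\le\|v\|_1$. Equality holds for $x/\ip{f,x}$, and it requires $v$ to be supported in $S$. By \textbf{(P0)}, such a $v$ is a multiple of a single row $x'$. This row is $x$, since otherwise $x+x'$ would violate \textbf{(P0)}.
\end{proof}

We call a vector $u$ as in (b) a \emph{certificate} for $x$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With probability $1-o(1)$ the first row $x$ has $\|x\|_\infty\le M$ and $\|x\|_1\ge\mu\theta p/2$. Suppose a multiple of $x$ solves $\LP(f)$, where $f$ is supported on $K$ and $|K|\le k$. We may assume $\|f\|_2=1$. Take $u,\lambda$ from Lemma~\ref{lem:dual}(a). Then
\begin{equation}\label{eq:lambda}
|\lambda|\ge\frac{\mu\theta p}{2M\sqrt k}\ge\frac\mu2\sqrt Q .
\end{equation}

(a) By Fact~\ref{fact:norm}, $\|X\|\le C\sqrt{\theta p}$ w.o.p. For a fixed unit vector $w$, $\|Xw\|_2^2$ is a sum of $n$ independent non-negative variables with mean $\theta$ and second moment at most $C\theta$. By Fact~\ref{fact:classical}(b) it is below $s/2$ with probability at most $e^{-cs}$. The $k$-sparse unit vectors have a $p^{-2}$-net of size $e^{O(kL)}=e^{o(s)}$. So w.o.p.\ $\|Xw\|_2\ge\sqrt s/2$ for all of them, and
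\[
|\lambda|\sqrt s/2\le\|\lambda Xf\|_2=\|Xu\|_2\le Cp\sqrt\theta .
\]
With the first inequality in \eqref{eq:lambda} this gives $Q\le C'n$. That contradicts the hypothesis if its constant is large enough.

(b) Put $\Lambda=\log\min\{s,n/Q\}$, which tends to infinity. Let $\eta=e^{-\Lambda/10}$ and $d=\lceil cQ\Lambda\rceil\ge q$. Since $Q\ge sL^8$ we have $d\ge s$. Since $Q\le ne^{-\Lambda}$ we have $8d\le\eta^2n$. Thus Theorem~\ref{thm:flat} applies to $X$, with $t=\sqrt{\Lambda/160}$, and Theorem~\ref{thm:iso}(b) applies to the first $p-d$ rows of $X$.

Let $y=u-\lambda f\in\ker X$. Since $k=o(Q)$, we have $\|y_K\|_2\ge|\lambda|-\sqrt k\ge\mu\sqrt Q/4$. Let $\bar y=\sqrt p\,y/\|y\|_2$. Theorem~\ref{thm:iso}(b) gives $\|\bar y_K\|_2^2\le8d\le\eta^2p$. For $j\notin K$ we have $|y_j|\le1$, so
\[
|\bar y_j|\le\frac{\sqrt p}{\|y\|_2}=\frac{\|\bar y_K\|_2}{\|y_K\|_2}\le\frac{4\sqrt{8d}}{\mu\sqrt Q}\le\frac{16\sqrt{c\Lambda}}{\mu}\le t
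\]
when $c$ is small. This contradicts Theorem~\ref{thm:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In both cases $q\ge sL^2$, so \textbf{(P0)} holds w.o.p.\ by Lemma~\ref{lem:p0} below. Under \textbf{(P0)}, $X$ has rank $n$, and the multiples of its rows are sparser than all other vectors in $\mathcal V$. So it suffices to find a certificate for each row. Fix a row $x$ with index $i$ and support $S$. W.o.p.\ every row has at most $3s$ non-zeroes. Let $d=\lceil C_1QL\rceil$ for a large constant $C_1$. If the constant in the theorem is large compared to $C_1$, then $d\le q/2$, and $d$ lies in the range of Theorem~\ref{thm:ls}.

\emph{Case (b).} The expected number of entries of $x$ that are at least $M$ is at least $2k$, so w.o.p.\ there is a set $K$ of $k$ of them. Condition on $x$ and take $f=\mathbf 1_K$, so that $0<\lambda\le Cs/(kM)$. The vector $w=\sign(x_S)-\lambda f_S$ is orthogonal to $x_S$, and
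\[
\|w\|_2^2\le C(s+Q)\le CQ,\qquad\|w\|_\infty\le Cs/k .
\]
Let $I=[n]\setminus\{i\}$, and let $F$ be the first $|I|+d$ columns outside $S$. Define $u_S=\sign(x_S)$, $u_F=-X_{I,F}^+X_{I,S}w$, and $u=0$ elsewhere. Then $X(u-\lambda f)=0$. By Theorem~\ref{thm:ls}, $\|u_F\|_\infty\le C/\sqrt{C_1}+CL^{12}/k<1$ except with probability $n^{-6}$. A union bound over $i$ finishes this case.

\emph{Case (a).} Now $\lambda$ is too large to be left to least squares, so we first cancel it by hand. Given columns $j_1,j_2$, put $f=e_{j_1}+e_{j_2}$ and $b=Xf$. Let $J$ be the set of rows other than $i$ that are non-zero in one of the two columns. Call the pair \emph{good for $i$} if
\begin{itemize}
\item $X_{ij_1}$ and $X_{ij_2}$ lie in $[3M/4,M]$, and
\item $|J|\le3s$, $\sum_{h\in J}b_h^2\le3s$, and $|b_h|\le M$ for all $h\in J$.
\end{itemize}
Row $i$ has at least $s^{1/3}/3$ entries in $[3M/4,M]$ in expectation. So w.o.p.\ there are $L^2$ disjoint pairs meeting the first requirement. Each meets the second independently with probability $1-o(1)$. Indeed, the first two inequalities follow from Chebyshev's inequality, and the third fails with probability at most $n\theta^2+2s\P(|g|>M)$. Hence w.o.p.\ every row has a good pair.

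Fix $i,j_1,j_2$ and condition on the two columns, assuming the pair is good. Next reveal the rows in $J\cup\{i\}$, and let $U$ be the union of their supports. For $h\in J$, let $U_h$ be the set of columns in which $h$ is the only non-zero row of $J\cup\{i\}$. Put
\[
m_h=\sum_{j\in U_h}|X_{hj}|,\qquad \Delta_h=\sum_{j\in S\setminus\{j_1,j_2\}}X_{hj}\sign(x_j).
\]
W.o.p.\ $|U|\le10s^2=o(p)$ and $\|x\|_1=(1+o(1))\mu\theta p$. Apply Fact~\ref{fact:bern} to row $h$, given the other revealed rows. It shows that w.o.p.\ $m_h=(1+o(1))\mu\theta p$ and $|\Delta_h|\le CL^2$.

Define $u_S=\sign(x_S)$, and for $j\in U_h$ let
\[
u_j=a_h\sign(X_{hj}),\qquad\text{where}\quad a_h=\frac{(\lambda-1)b_h-\Delta_h}{m_h}.
\]
Let $u=0$ on the rest of $U$. However $u$ is defined outside $U$, we have $(Xu)_i=\|x\|_1=\lambda b_i$, and $(Xu)_h=b_h+\Delta_h+a_hm_h=\lambda b_h$ for $h\in J$. Since $b_i\ge3M/2$,
\[
|a_h|\le\Big(\frac23+o(1)\Big)\frac{|b_h|}M+\frac{CL^2}s<1 .
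\]
Let $U'=U\setminus\{j_1,j_2\}$ and $w=u_{U'}$. Then $\|w\|_\infty\le1$ and $\|w\|_2^2\le3s(1+\sum_ha_h^2)\le CQ$.

Let $I$ be the set of remaining rows. They vanish in columns $j_1,j_2$, and their other entries are still unrevealed. The hypothesis $\P(|g|\ge3M/4)\ge s^{-2/3}$ forces $M^2\le CL$. So $|U|\le CQL\le q/2$, and we can let $F$ be the first $|I|+d$ columns outside $U$. Set $u_F=-X_{I,F}^+X_{I,U'}w$, and $u=0$ outside $U\cup F$. Then $X(u-\lambda f)=0$, and Theorem~\ref{thm:ls} gives $\|u_F\|_\infty\le C/\sqrt{C_1}+o(1)<1$. The construction fails with probability at most $2n^{-6}$, and there are at most $4n^3$ triples $(i,j_1,j_2)$.
\end{proof}

\begin{lemma}\label{lem:p0}
If $n+sL^2\le p\le2n$, then \textbf{(P0)} holds w.o.p.
\end{lemma}
\begin{proof}
The row sizes follow from the Chernoff bound. A fixed $z$ with $m$ non-zeroes has non-zero inner product with a random column with probability at least
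\[
\pi_m=\min\{0.9m\theta,\,0.04\}.
\]
For $m\theta\le0.1$, this follows from the event that the two supports meet exactly once. Otherwise they meet with probability at least $1-e^{-0.1}$, and a random sign then prevents cancellation with probability at least $1/2$.

\emph{Vectors with few non-zeroes.} Let $N\in\{\lfloor n/2\rfloor,p\}$, and let $c_1$ be a small constant. We claim that w.o.p., for every $z$ with $1\le m\le c_1n$ non-zeroes, at least $0.8\pi_mN$ of the first $N$ entries of $z^TX$ are non-zero.

Consider sets $R\subseteq[n]$ of size $m$ and $B\subseteq[N]$ of size less than $m$. If some vector with support exactly $R$ is orthogonal to the columns in $B$, select one, $z_{R,B}$, as a function of those columns. The other columns are independent of it. So it violates the claim with probability at most $e^{-c\pi_mN}$. There are at most $(2en/m)^{2m}$ pairs $(R,B)$, and $\pi_mN\ge c\min\{ms,n\}$. Hence w.o.p.\ no $z_{R,B}$ violates the claim.

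Now let $z$ be any vector with support $R$. Among the first $N$ columns, take those orthogonal to $z$, and let $B$ index a basis for their restrictions to $R$. Then $|B|<m$, and $z_{R,B}$ is orthogonal to all these columns. This proves the claim. With $N=p$ it gives \textbf{(P0)} for $2\le m\le c_1n$.

\emph{Long vectors.} Call $z$ \emph{long} if it has more than $c_1n$ non-zeroes. A column lies in a given subspace of codimension $r$ with probability at most $(1-\theta)^r$, since $r$ of its coordinates are then determined by the others (Odlyzko's argument \cite{Odl}). So the first $\lfloor n/2\rfloor$ columns are linearly independent w.o.p. Condition on these columns, assuming they are independent and satisfy the claim.

Fix $T\subseteq[p]$ with $|T|\le1.2\theta p\le2.4s$. Go through the columns outside $T$ in order, and let $E$ be the orthogonal complement of those seen so far. Call a column \emph{wasted} if it leaves $E$ unchanged. None of the first $\lfloor n/2\rfloor$ is wasted. After them, by the claim, each vector of $E$ is long or has fewer than $10$ non-zeroes. The vectors of the second kind are therefore closed under addition, and form a subspace of dimension at most $9$. We continue as long as $E$ contains a long vector. Each new column is then wasted with probability at most $0.96$.

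Let $D=\lceil L^2\rceil$. When $\dim E\ge D+9$ there is a much better bound, because $E$ contains a $D$-dimensional space $E'$ whose non-zero vectors are all long. The support of the new column can be coupled to contain $D$ independent random sets of density $\theta/D$. Each misses the support of a given long vector with probability at most $e^{-c_1s/D}$. So w.o.p.\ each set in turn lowers the dimension of the part of $E'$ vanishing on the sets so far, until it is zero. Then restriction to some $D$ coordinates in the support is injective on $E'$. Given everything except the signs in these coordinates, at most one of the $2^D$ sign patterns makes the column orthogonal to $E'$. So the column is wasted with probability at most $1/p$.

The number of columns wasted while $\dim E\ge D+9$ is thus dominated by $\mathrm{Bin}(p,1/p)$. The number wasted afterwards is dominated by a sum of $D+9$ independent geometric variables of constant mean. Since $q\gg D$, the total reaches $q/2$ with probability at most $e^{-cq}$. But if $z^TX$ is supported in $T$ for a long $z$, then at least $p-|T|-n\ge q/2$ columns are wasted. A union bound over the $e^{O(sL)}=e^{o(q)}$ sets $T$ completes the proof.
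\end{proof}

\section{Concentration background}\label{sec:background}

Each of the variables $\xi=\chi g$, $|\chi g|-\mu\theta$ and $(\chi g)^2-\theta$ satisfies $\log\E e^{\lambda\xi}\le C\theta\lambda^2$ for $|\lambda|\le c$. The usual exponential supermartingale therefore gives Bernstein's inequality in the following form (see \cite[Chapter 2]{BLM}).

\begin{fact}\label{fact:bern}
Let $\xi_1,\xi_2,\ldots$ be independent copies of one of these variables. Let $a_j$ be a function of $\xi_1,\ldots,\xi_{j-1}$, and suppose that always $\sum_ja_j^2\le\sigma^2$ and $|a_j|\le\alpha$. Then for $\tau\ge1$,
\[
\P\Big(\Big|\sum_ja_j\xi_j\Big|>C(\sigma\sqrt{\theta\tau}+\alpha\tau)\Big)\le2e^{-\tau}.
\]
\end{fact}

We take $\tau=L^2$ unless stated otherwise. A row or column of length $N$, where $n/2\le N\le n^{O(1)}$, w.o.p.\ has entries bounded by $L$, squared $\ell_2$ norm $(1+o(1))\theta N$, and $\ell_1$ norm $(1+o(1))\mu\theta N$.

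\begin{fact}\label{fact:classical}
\begin{itemize}
\item[(a)] (Freedman \cite{Fre}.) Suppose a martingale starts at $0$, has increments bounded by $\alpha$, and has total conditional variance at most $\sigma^2$. Then with probability at least $1-2e^{-\tau}$ it stays within $C(\sigma\sqrt\tau+\alpha\tau)$ of $0$.
\item[(b)] (\cite[Chapter 2]{BLM}.) A sum of independent non-negative $\xi_j$ falls below its mean by $t$ with probability at most $\exp(-t^2/(2\sum_j\E\xi_j^2))$.
\item[(c)] (Berry--Esseen.) If independent centered $\xi_j$ have total variance $\sigma^2$, then the distribution function of their sum is within $C\sum_j\E|\xi_j|^3/\sigma^3$ of that of $N(0,\sigma^2)$.
\end{itemize}
\end{fact}

\begin{fact}[{\cite[Corollary 3.12]{BvH}}]\label{fact:norm}
Let $H$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, symmetric and bounded by $\alpha$. Suppose $\sum_j\E H_{ij}^2\le\sigma^2$ for all $i$. Then $\P(\|H\|>3\sigma+t)\le Ne^{-ct^2/\alpha^2}$.
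\end{fact}

Applying this to the symmetric dilation of $X$, with entries truncated at $L$ and $t=L^2$, gives $\|X\|\le C\sqrt{\theta p}$ w.o.p.\ for $n\le p\le n^{O(1)}$.

\section{Proofs of the kernel bounds}\label{sec:kernel}

\subsection{Isotropy}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $P_i$ project onto the orthogonal complement of the first $i$ rows of $Z$, and let $d_i=N-i$. Call time $i$ \emph{balanced} if $P_i$ has rank $d_i$ and its diagonal entries are at most $2d_i/N$. Condition on the first $i<m$ rows, suppose $i$ is balanced, and let $r$ be the next row.

A unit vector $a$ in the range of $P_i$ has $|a_j|=|\ip{P_ie_j,a}|\le\sqrt{2d_i/N}$. By Fact~\ref{fact:bern}, for any fixed such $a$, w.o.p.
\begin{equation}\label{eq:linear}
\ip{a,r}^2\le C(\theta L^2+L^4d_i/N)\le\kappa\theta d_i,\qquad\text{where }\kappa=CL^4/s .
\end{equation}
We also claim that w.o.p.
\begin{equation}\label{eq:quadratic}
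r^TP_ir=(1+O(L^3/\sqrt s))\,\theta d_i .
\end{equation}
By Fact~\ref{fact:bern}, the diagonal terms sum to $(1+O(L/\sqrt s))\theta d_i$. The other terms sum to $2\sum_jb_jr_j$, where $b_j=\sum_{l<j}(P_i)_{jl}r_l$. Both $\sum_l(P_i)_{jl}^2$ and $\max_l|(P_i)_{jl}|$ are at most $2d_i/N$. So w.o.p.\ every $|b_j|$ is at most
\[
\alpha=C\big(L\sqrt{\theta d_i/N}+L^2d_i/N\big).
\]
Replace $b_j$ by $0$ whenever $|b_j|>\alpha$, and apply Fact~\ref{fact:bern} once more. This bounds the sum by $C\alpha L\sqrt s\le C\theta d_iL^3/\sqrt s$, and proves \eqref{eq:quadratic}.

Now fix a unit vector $w$. Let $a_i=P_iw/\|P_iw\|_2$, or any unit vector in the range of $P_i$ if $P_iw=0$. If $P_ir\ne0$ then $P_{i+1}=P_i-P_irr^TP_i/(r^TP_ir)$, so
\begin{equation}\label{eq:update}
w^TP_{i+1}w=w^TP_iw\,\Big(1-\frac{\ip{a_i,r}^2}{r^TP_ir}\Big).
\end{equation}
Define $\zeta_i(w)=\min\{\ip{a_i,r}^2/(\theta d_i),\kappa\}$ at balanced times, and $\zeta_i(w)=1/d_i$ at other times. We have $\E\ip{a_i,r}^2=\theta$ and $\E\ip{a_i,r}^4\le C$. By \eqref{eq:linear} and Cauchy--Schwarz, the conditional mean of $\zeta_i(w)$ is therefore $1/d_i$ up to an error $n^{-\omega(1)}$. Also $0\le\zeta_i(w)\le\kappa$, so the conditional variances sum to at most $\kappa\sum_i1/d_i\le2\kappa L$. By Freedman's inequality, for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
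\begin{equation}\label{eq:freedman}
\Big|\sum_{i<T}\zeta_i(w)-\log\frac N{d_T}\Big|\le C(\sqrt{\kappa L\tau}+\kappa\tau)\qquad\text{for all }T\le m .
\end{equation}

Take $\tau=L^2$. W.o.p.\ \eqref{eq:linear} and \eqref{eq:quadratic} hold at all balanced times, and \eqref{eq:freedman} holds, for $w$ and for all of $e_1,\ldots,e_N$. On this event, suppose all times before $T$ are balanced. Then $P_T$ has rank $d_T$. Taking logarithms in \eqref{eq:update} gives, for each of these vectors,
\[
w^TP_Tw=\exp\Big(-(1+O(L^3/\sqrt s))\sum_{i<T}\zeta_i(w)\Big)=(1+O(L^4/\sqrt s))\frac{d_T}N .
\]
In particular $T$ is balanced. By induction all times are balanced, and (a) holds for $v=w$. The general case follows by polarization.

On the same event, \eqref{eq:quadratic} and \eqref{eq:update} give, for \emph{every} unit vector $w$,
\[
w^TPw\le\exp\Big(-(1-O(L^3/\sqrt s))\sum_{i<m}\zeta_i(w)\Big).
\]
For each set $K$ of size $\lfloor s/L^{10}\rfloor$, take a $\frac12$-net of the unit sphere of $\R^K$ of size at most $5^{|K|}$. These nets have at most $\exp(2s/L^9)$ points in total. With $\tau=s/L^6$ the right side of \eqref{eq:freedman} is $o(1)$. So w.o.p.\ $\|Pw\|_2^2\le2d/N$ at all net points, and hence $\|Pw\|_2^2\le8d/N$ on all these spheres. For $y\in\ker Z$, the norm $\|y_K\|_2$ is the maximum of $\ip{y,w}=\ip{y,Pw}$ over unit $w\in\R^K$. This proves (b).
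\end{proof}

\subsection{Null vectors are not flat}

If a null vector is flat, then a large volume of flat vectors around it are nearly null. We compare this volume with its expectation.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $W=X/\sqrt s$, whose entries have variance $1/n$. Define
\[
\mathcal A=\Big\{y\in\R^p:\ \big|\|y\|_2-\sqrt p\big|\le2\eta\sqrt p,\ \sum_{|y_j|>2t}y_j^2\le36\eta^2p\Big\},\qquad
\Phi=\int_{\mathcal A}e^{-\|Wy\|_2^2/(2\eta^4)}\,dy .
\]

\emph{The expectation of $\Phi$.} Fix $y\in\mathcal A$ and a row $r$ of $W$. Condition on the entries $r_j$ with $|y_j|>2t$. The remaining terms of $\ip{r,y}$ have total variance $\sigma^2\ge1-5\eta$, and their third absolute moments sum to at most $Ct/\sqrt s=o(\eta^3)$. Any translate of the function $e^{-x^2/(2\eta^4)}$ has total variation $2$, and has mean at most $\eta^2/\sigma$ under $N(0,\sigma^2)$. So Fact~\ref{fact:classical}(c) gives
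\[
\E e^{-\ip{r,y}^2/(2\eta^4)}\le\eta^2e^{C\eta}.
\]
A vector in $\mathcal A$ has at most $\eta^2p$ coordinates of magnitude above $2t$. For a standard gaussian vector, the number of such coordinates is binomial with mean $\eta^{1/8+o(1)}p$. By the Chernoff bound, $\mathcal A$ has gaussian measure at most $e^{-\sqrt\eta\,p}$. The gaussian density on $\mathcal A$ is at least $(2\pi e)^{-p/2}e^{-C\eta p}$, which bounds the volume of $\mathcal A$. Since the rows are independent,
\begin{equation}\label{eq:annealed}
\E\Phi\le(2\pi e)^{p/2}\eta^{2n}\exp(C\eta p-\sqrt\eta\,p).
\end{equation}

\emph{A determinant.} By the Cauchy--Binet formula, a principal minor of $WW^T$ of order $n-j$ has mean $n^{-(n-j)}p!/(q+j)!$. Using $\binom nj\le n^j/j!$, $(q+j)!\ge q!\,j!$ and $q\le\eta^2n$, we get
\begin{align*}
\E\det(\eta^2I+WW^T)&=\sum_{j=0}^n\binom nj\frac{\eta^{2j}\,p!}{n^{n-j}(q+j)!}
\le\binom pq\frac{n!}{n^n}\sum_{j\ge0}\frac{(\eta n)^{2j}}{j!^2}\le e^{-n+C\eta p}.
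\end{align*}
By Markov's inequality, with probability $1-o(1)$ the determinant itself is at most $e^{-n+C\eta p}$, for a larger $C$.

\emph{A flat null vector makes $\Phi$ large.} Suppose this determinant bound holds and $y^*\in\ker X$ violates the theorem. If $\|\xi\|_2\le2\eta\sqrt p$, then $y=y^*+\xi$ is within distance $3\eta\sqrt p$ of the cube $[-t,t]^p$. Since $|y_j|\le2(|y_j|-t)$ whenever $|y_j|>2t$, it follows that $y\in\mathcal A$. Also $Wy=W\xi$. Hence
\[
\Phi\ge\int_{\|\xi\|_2\le2\eta\sqrt p}\exp\Big(-\frac{\|W\xi\|_2^2}{2\eta^4}-\frac{\|\xi\|_2^2}{2\eta^2}\Big)d\xi .
\]
The integrand is proportional to a centered gaussian density with covariance at most $\eta^2I$. So the ball carries at least $3/4$ of its integral over $\R^p$. Therefore
\[
\Phi\ge\tfrac34(2\pi)^{p/2}\eta^{2n+q}\det(\eta^2I+WW^T)^{-1/2}\ge(2\pi e)^{p/2}\eta^{2n}e^{-C\eta p}.
\]
By \eqref{eq:annealed} and Markov's inequality, this has probability at most $\exp(C\eta p-\sqrt\eta\,p)=o(1)$.
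\end{proof}

\subsection{Least squares}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We will show that w.o.p.
\begin{equation}\label{eq:pinv}
\max_l\|Z^+_{l,*}\|_2^2\le\frac C{\theta d},\qquad\max_{l,h}|Z^+_{lh}|\le\frac{CL^{11}}s .
\end{equation}
The theorem then follows by applying Fact~\ref{fact:bern}, with $\tau=8L$, to each coordinate $\sum_{h,j}Z^+_{lh}w_jZ'_{hj}$.

Partition the rows into blocks of size between $L^{20}$ and $3L^{20}$. Fix a block $B$ and let $R=Z_{B,*}$. Let $P$ project onto the kernel of the other rows, so that $P$ is independent of $R$. Put $\rho=(d+|B|)/(m+d)=\Theta(d/n)$.

By Fact~\ref{fact:bern}, w.o.p.\ distinct rows of $R$ have inner product at most $C(L\sqrt{\theta s}+L^3)\le\eps s$ in absolute value. By Theorem~\ref{thm:iso}(a), w.o.p.\ $RPR^T$ then has diagonal entries $(1+o(1))\theta d$ and other entries $O(\eps\theta d)$. Since $\eps|B|=o(1)$, its least eigenvalue is at least $\theta d/2$. Moreover,
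\[
Z^+_{*,B}=PR^T(RPR^T)^{-1}.
\]
Indeed, the columns on the right lie in the row space of $Z$, are orthogonal to the rows outside $B$, and are mapped to the identity by $R$.

Write $Pe_l=\rho e_l+\phi$. By Theorem~\ref{thm:iso}(a), w.o.p.\ $\|\phi\|_\infty\le\eps\rho$ and $\|\phi\|_2^2\le P_{ll}+\rho^2\le3\rho$. Given $P$, the variables $\ip{r,\phi}^2$, for $r$ a row of $R$, are independent with mean at most $3\theta\rho$. By Fact~\ref{fact:bern} and $d\le s^2L^2$, each is w.o.p.\ at most
\[
C(L^2\theta\rho+L^4\eps^2\rho^2)\le C\theta\rho L^{16}.
\]
Truncating at this level and using Fact~\ref{fact:classical}(a), we get $\|R\phi\|_2^2\le C\theta\rho|B|$ w.o.p. Thus
\[
\|Z^+_{l,B}\|_2^2\le\frac C{(\theta d)^2}\big(\rho^2\|Re_l\|_2^2+\theta\rho|B|\big)\le C\Big(\frac{\|Re_l\|_2^2}{s^2}+\frac{|B|}{sd}\Big).
\]
Since $\|Re_l\|_2^2\le L^2|B|$ and $d\ge s$, the second bound in \eqref{eq:pinv} follows. Summing over the blocks and using $\|Ze_l\|_2^2\le2s$ gives $C(1/s+n/(sd))\le C/(\theta d)$, which is the first bound.
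\end{proof}

\appendix
\section*{Appendix}

\section{A subgaussian law that requires $n\log(n/\delta)$ samples}

The law takes values at about $\log^*s$ widely separated scales, where $\log^*$ is the iterated logarithm. Their frequencies are chosen so that all but $O(1)$ entries of a typical column are dwarfed by two others. With probability $e^{-O(p/n)}$ a given row then consists only of dwarfed entries, and we show that such a row loses in every program.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $s_0\ge406$ be a large absolute constant. For $s<s_0$ let $g$ be uniform on $\pm1$. For $s\ge s_0$ put $N_0=s$ and $N_{h+1}=12\log N_h$, and let $H$ be the first index with $N_H\le200$. Then $N_{h+1}\le N_h/2$ for $h<H$. Let $g$ be symmetric with
\[
|g|\in\{1,200,\ldots,200^H\},\qquad\P(|g|\ge200^h)=N_h/s .
\]
Since $H=O(\log^*s)$, we have $200^{2H}\le\frac12\log s$ if $s_0$ is large. Hence $\E e^{g^2}\le e+12\log s/\sqrt s\le3$. Scaling $g$ down to variance $1$ preserves this bound and does not affect the algorithm, so we work with the unscaled law.

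Put $\ell=\log(n/\delta)$. We may assume $p\ge n$, and the hypothesis gives $p\le n^{4/3}$. We will show the following, after conditioning on an outcome in an event of probability $1-o(1)$: each of the first $\lfloor n/2\rfloor$ rows independently causes failure with probability at least $\frac12e^{-\ell/2}$. The algorithm then fails with probability at least
\[
(1-o(1))\big(1-e^{-\sqrt{n\delta}/5}\big)>\delta .
\]

If $\theta p\le\ell/4$, then each row is zero with probability at least $e^{-2\theta p}\ge e^{-\ell/2}$, and a zero row causes failure. Taking $c\le1/(4s_0)$ puts all $s<s_0$ in this case. So assume $s\ge s_0$ and $\theta p>\ell/4\ge L/4$.

Call the last $\lceil n/2\rceil$ rows \emph{reference rows}. Since $\E e^{|\chi g|}\le1+2\theta$, with probability $1-o(1)$ they all have $\ell_1$ norm at most $10\theta p$. Call an entry \emph{high} if its magnitude exceeds $1$. Call column $j$ \emph{exceptional} if there are another column and two reference rows such that all four entries in these rows and columns are high. Let $T_j'$ be the second largest magnitude among the reference entries of column $j$, counted with multiplicity. Put $T_j=0$ if $j$ is exceptional, and $T_j=T_j'$ otherwise. A non-reference row $i$ is \emph{masked} if $|X_{ij}|<T_j$ whenever $X_{ij}\ne0$.

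\emph{A masked row with at least $\theta p/4$ non-zeroes is never returned.} Let $b=X(e_{j_1}+e_{j_2})$ with $b_i\ne0$. Assume $|X_{ij_1}|\ge|X_{ij_2}|$, and put $T=T_{j_1}$. Then $T\ge200|X_{ij_1}|\ge200$, so $|b_i|\le T/100$. The only feasible multiple of row $i$ therefore has objective value at least $25\theta p/T$. On the other hand, column $j_1$ has two reference entries of magnitude at least $T$ and is not exceptional. So in one of these two rows, say $i'$, the entry of column $j_2$ is not high, and $|b_{i'}|\ge T/2$. The feasible multiple of row $i'$ has objective value at most $20\theta p/T$, which is smaller.

\emph{The probability of being masked.} Given the reference rows, let $\varphi_j\le\theta$ be the probability that a fresh entry is non-zero and has magnitude at least $T_j$. Define $\varphi_j'$ in the same way from $T_j'$. An entry of magnitude $200^h$ counts towards $\varphi'_j$ only if at most one reference entry of column $j$ is larger. For $h<H$ the number $B$ of larger entries is binomial with mean at least $N_{h+1}/2$, so
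\[
\P(B\le1)\le e\cdot\E e^{-B}\le e\cdot e^{-N_{h+1}/4}=eN_h^{-3}.
\]
It follows that
\[
\E\varphi_j'\le\frac{N_H}n+\sum_{h<H}\frac{N_h}n\cdot eN_h^{-3}\le\frac{201}n .
\]
The $\varphi_j'$ are independent and at most $\theta=o(1)$. By Chebyshev's inequality, $\sum_j\varphi_j'\le202p/n$ with probability $1-o(1)$. The expected number of exceptional columns is at most $p^2n^2(N_1/n)^4=o(p/s)$, and each adds at most $\theta$ to the sum. So $\sum_j\varphi_j\le203p/n$ with probability $1-o(1)$.

Condition on reference rows satisfying this bound and the bound on their $\ell_1$ norms. The other rows are independent. For small $c$, each is masked with probability
\[
\prod_j(1-\varphi_j)\ge e^{-406p/n}\ge e^{-\ell/2}.
\]
Given that a row is masked, its entries remain independent, and its expected number of non-zeroes is at least $\sum_j(\theta-\varphi_j)\ge\theta p/2$. By the Chernoff bound it has at least $\theta p/4$ non-zeroes with probability at least $1/2$. So it causes failure with probability at least $\frac12e^{-\ell/2}$, as required.
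\end{proof}

\end{document}
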